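# Gene-set Selection by Adaptive Naive Bayes under Linkage Disequilibrium: Sharp Odds Ratio Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive naive Bayes kernel machine fits a marginal log odds score to each gene-set and then selects among the scores by a logistic LASSO. Its selection theory concerns gene-sets with no marginal effect. Neighbors of a causal gene do have marginal effects, through linkage disequilibrium (LD), and we ask whether they are discarded. We let the causal gene-sets satisfy the naive Bayes assumption and let every other gene-set be an arbitrary imperfect proxy of one of them. Consistency under all such LD patterns is governed by sharp limits on effect size. With one causal gene-set, the critical odds ratio is $e^2$. With $s$ causal gene-sets, the critical log odds ratio is asymptotic to $(48\sqrt3/s)^{1/3}$, because weak genes elsewhere in the genome make proxies attractive. Using the exponential loss in the second stage raises the critical odds ratio to about 4900 for every $s$. Under either loss, rounding the weights recovers the causal gene-sets at all effect sizes, with no restricted eigenvalue condition.

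**Keywords:** Exponential loss; Gene-set analysis; Irrepresentable condition; Linkage disequilibrium; Naive Bayes; Stacking

## 1. INTRODUCTION

A sparse genetic risk model is often read as a list of disease genes. The adaptive naive Bayes kernel machine (ANBKM) of Minnier et al. (2015) produces such a list in two stages. It estimates the log odds of disease from each gene-set separately, and then weights the resulting scores by a logistic LASSO. Those authors show that gene-sets with vanishing scores are eliminated. Their type I diabetes analysis, however, includes several genes from the HLA region, where LD is strong. A gene that merely tags a causal neighbor has a nonvanishing score, which may be almost collinear with the causal one. Does the second stage discard it?

For a general LASSO, selection is governed by the irrepresentable condition on the design (Zhao and Yu 2006; Wainwright 2009). Results for logistic regression assume conditions of the same kind (Bunea 2008; Ravikumar et al. 2010), and Bento and Montanari (2009) showed that these can fail in strongly coupled Ising models. Work on procedures built from marginal fits also leaves our question open. Huang et al. (2008) use partial orthogonality between relevant and irrelevant predictors. Fan et al. (2016) bound prediction risk under a compatibility condition, and van Loon et al. (2020) examine correlated groups by simulation. The support recovery theorem of Chatterjee et al. (2025) for univariate-guided regression needs no irrepresentable condition. It does require the penalty to dominate every marginal slope outside the support, which excludes tags when the penalty tends to zero.

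The second stage of the ANBKM has more structure than a general design. Each column is a log likelihood ratio, and the likelihood ratio of a tag is a conditional expectation of that of the causal gene. We use this relation to determine when the irrepresentable condition holds for all tags at once. For least squares with independent causal predictors, the analogous statement is immediate, because conditional expectation is a contraction. On the log odds scale it holds only up to a critical effect size. We find this size exactly for one causal gene-set, and with its sharp asymptotic constant for many. We also give two modifications of the second stage that avoid the deterioration as causal gene-sets accumulate.

Section 2 sets out the model. Sections 3 and 4 describe the results for one and for several causal gene-sets. Two examples are worked out in Section 5, and Section 6 discusses the scope of the results. Formal statements and proofs are in the Appendix.

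## 2. NAIVE BAYES MODEL WITH TAGGING GENE-SETS

Let $Y\in\{0,1\}$ be disease status, with $\pi=P(Y=1)\in(0,1)$. Let $\mathbf Z^{(1)},\dots,\mathbf Z^{(M)}$ be gene-sets, each with finitely many genotypes, all of which occur in both classes. Write $P_{ym}$ for the law of $\mathbf Z^{(m)}$ given $Y=y$. Up to a constant, the first stage estimates the score
$$X_m=\log\{P_{1m}(\mathbf Z^{(m)})/P_{0m}(\mathbf Z^{(m)})\}.$$
The *effect size* of a gene-set is $\max X_m-\min X_m$, the largest log odds ratio between two of its genotypes. We assume that there is a set $\mathcal S$ of $s$ *causal* gene-sets such that the following hold.

**(C1)** The causal gene-sets are independent given $Y$ and have positive effect sizes.

**(C2)** Each $j\notin\mathcal S$ is a *tag* of a parent $m(j)\in\mathcal S$. That is, given $\mathbf Z^{(m(j))}$, the gene-set $\mathbf Z^{(j)}$ is independent of $(Y,\mathbf Z^{(\mathcal S)})$.

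This idealizes a genome of unlinked regions, each containing at most one causal gene-set. The dependence between a tag and its parent is unrestricted, as is the dependence among tags. Pure noise is a special case of a tag. With $g=\mathrm{logit}^{-1}$,
$$P(Y=1\mid \mathbf Z^{(\mathcal S)},\mathbf Z^{(j)})=g(x),\qquad x=\mathrm{logit}\,\pi+\sum_{m\in\mathcal S}X_m,$$
so the target weight vector is the indicator $\mathbf 1_{\mathcal S}$. Moreover,
$$e^{X_j}=E(e^{X_{m(j)}}\mid \mathbf Z^{(j)},Y=0).\tag{1}$$
A tag is *imperfect* if $P(X_j\ne X_{m(j)})>0$. The second stage cannot be expected to separate identical scores, so we take all tags to be imperfect.

From $n$ independent subjects, the first stage supplies fitted scores $\hat H_{im}$, with or without cross-validation. We assume that, for some centering constants $c_m$,
$$\max_{i,m}|\hat H_{im}-c_m-X_{im}|=O_p(\epsilon_n),\qquad \epsilon_n\ge\{\log(2M)/n\}^{1/2}.\tag{2}$$
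For fixed $M$ and correctly specified kernels, this is the root-$n$ consistency in Theorem 1 of Minnier et al. (2015). The second stage minimizes
$$\frac1n\sum_{i=1}^n\ell\Big(Y_i,\ b+\sum_{m=1}^M\gamma_m\hat H_{im}\Big)+\lambda\|\gamma\|_1,\tag{3}$$
where $\ell(y,t)=\log(1+e^t)-yt$. We also consider the exponential loss $\ell(y,t)=e^{(1/2-y)t}$, whose population minimizer is again the log odds (Friedman et al. 2000).

For a fixed distribution, we call selection *consistent* if $\hat\gamma$ has support $\mathcal S$ with probability tending to one whenever $\epsilon_n\ll\lambda\ll1$. This is the usual range of penalties for predictors that do not vanish with $n$. The *critical effect size* $B_s$ is the supremum of those $B$ for which selection is consistent in every model with $s$ causal gene-sets of effect size at most $B$. The prevalence and the tags are arbitrary. We write $B_s^{\log}$ and $B_s^{\exp}$ for the two losses.

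Let $W$ be the genotype distribution reweighted by the expected curvature of the loss. Thus $dW\propto g'(x)\,dP$ for the logistic loss and $dW\propto g'(x)^{1/2}dP$ for the exponential loss. Let $v$ be the affine combination of causal scores with $E_Wv=0$ and $E_W(vX_m)=1$ for all $m\in\mathcal S$. The *index* of a tag is
$$\iota_j=E_W(vX_j),$$
the sum of the slopes in the $W$-weighted regression of $X_j$ on the causal scores. By a standard argument (Lemma 1), selection is consistent if all $|\iota_j|<1$, and it fails with probability tending to one if some $|\iota_j|>1$.

## 3. SELECTION WITH ONE CAUSAL GENE-SET

Suppose that $s=1$ and that the genotype risks lie in $[p_-,p_+]$. We show in Appendix A.3 that the logistic second stage is consistent for all such models if and only if
$$\log\frac{p_+(1-p_-)}{p_-(1-p_+)}\times\max\{|2p_--1|,\ |2p_+-1|\}\le2.\tag{4}$$
For example, risks between 0.18 and 0.82 are always safe. The second factor in (4) is below one and approaches one for a rare disease. Hence
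$$B_1^{\log}=2.$$
If no two genotypes differ in odds by more than $e^2\approx7.4$, every imperfect tag is discarded, however strong the LD.

Beyond this limit, a single SNP and a tag that merges two of its three genotypes can defeat the procedure. The counterexamples thus apply to the identity-by-state kernel, which spans all functions of one SNP. Real effects can exceed the limit: HLA haplotypes differ in their odds of type I diabetes by factors of several hundred (Erlich et al. 2008).

## 4. SELECTION WITH MULTIPLE CAUSAL GENE-SETS

### 4.1 A Cube Root Law for the Logistic Loss

One might expect unlinked causal genes to have no bearing on the choice between a gene and its tag. In fact they do, even when their effects are arbitrarily small. Start from one causal gene-set with score $X_1$ and risk $p=g(\mathrm{logit}\,\pi+X_1)$, and a tag with index $\iota^{(1)}$. Add $s-1$ causal gene-sets and let their effect sizes tend to zero. In Appendix A.5 we show that
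$$\iota_j\ \longrightarrow\ \iota^{(1)}-(s-1)\{\mathrm{Cov}(p,X_j)-\iota^{(1)}\mathrm{Cov}(p,X_1)\},\tag{5}$$
where the covariances use the measure $W$ of the one-gene model. The term in braces is the partial covariance of the risk and the tag's score, given the causal score. Whenever it is nonzero, sufficiently many weak genes make selection fail.

Informally, the LASSO shrinks a weak score by a fraction inversely proportional to its variance. Each weak gene therefore leaves a bias of order $\lambda$, however weak it is. The logistic link turns these biases into a nonlinear function of $X_1$, which the tag can help to fit.

Our main result, proved in Appendix A.6, gives the worst case over all models:
$$B_s^{\log}=\{1+o(1)\}\left(\frac{48\sqrt3}{s}\right)^{1/3},\qquad s\to\infty.\tag{6}$$
No bound on the total genetic signal is assumed. At this effect size, the variance of $x$ can grow like $s^{1/3}$.

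### 4.2 Improved Selection via the Exponential Loss

Under the exponential loss, (C1) makes the causal gene-sets independent under $W$. The index of a tag then depends on its parent alone. In Appendix A.4 we prove that, for every $s$,
$$B_s^{\exp}=B^*:=\left[\max_{d>0}\left\{\frac1d-\frac1{2\sinh(d/2)}\right\}\right]^{-1}\approx8.50.\tag{7}$$
This corresponds to an odds ratio of about 4900. The first stage is unchanged, and (3) remains convex.

### 4.3 Rounding the Weights

The weights wrongly given to tags are small. Let $J_m=E(X_m\mid Y=1)-E(X_m\mid Y=0)$ be the Jeffreys divergence of gene-set $m$, and put
$$\delta=\min_{j\notin\mathcal S}\{1-J_j/J_{m(j)}\}.$$
By (1) and the strict convexity of $(t-1)\log t$, imperfect tags have $0\le J_j<J_{m(j)}$, so $\delta>0$. Appendix A.1 shows that, for either loss and any effect sizes,
$$\|\hat\gamma-\mathbf 1_{\mathcal S}\|_1=O_p(\lambda/\delta)\quad\text{when }\epsilon_n/\delta\ll\lambda\ll\delta.$$
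The number of tags may grow with $n$. Keeping the gene-sets with $\hat\gamma_m>1/2$ is therefore consistent. Thresholding a LASSO is a familiar remedy under eigenvalue conditions (Meinshausen and Yu 2009). Here the information lost by each tag replaces those conditions, and the tags may be exactly collinear with one another.

## 5. NUMERICAL ANALYSES

Table 1 describes two causal SNPs. In each, the joint law of disease status and genotype is proportional to the listed counts, and the tag records only whether the genotype is 0. The index is the slope in a weighted regression of the tag's log odds on the genotype's log odds. For a genotype with $n_1$ cases and $n_0$ controls, the weight is $n_0n_1/(n_0+n_1)$ for the logistic loss and $(n_0n_1)^{1/2}$ for the exponential loss.

**Table 1.** Population indices of the carrier tag when $s=1$.

| SNP | Cases (genotypes 0, 1, 2) | Controls | Largest odds ratio | Logistic index | Exponential index |
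|---|---|---|---|---|---|
| I | 200, 10, 1 | 200, 100, 100 | 100 | 1.061 | 0.888 |
| II | 25, 100, 100 | 200, 400, 200 | 4 | 0.515 | 0.586 |

For SNP I, the logistic loss selects the tag and the exponential loss discards it. SNP II has an odds ratio of 2 per allele and satisfies (4). For this SNP, the limit in (5) is
$$\tfrac4{11}\log_2\tfrac83+\tfrac{s-1}{418}\log\tfrac83.$$
The logistic loss therefore selects the tag once 207 sufficiently weak unlinked genes are added. The exponential index remains 0.586.

## 6. DISCUSSION

The use of log likelihood ratios as predictors gives the ANBKM a protection against LD that a general LASSO lacks. For the logistic loss this protection weakens as causal gene-sets accumulate, and (6) measures the loss exactly to first order. Constraining the weights to be nonnegative, as in van Loon et al. (2020) and Chatterjee et al. (2025), leaves all three thresholds unchanged. The constraint replaces $|\iota_j|$ by $\iota_j$ in Lemma 1, and every counterexample used for sharpness has $\iota_j>1$.

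The thresholds are worst-case statements in which $n$ tends to infinity before $s$ does, and very weak genes require very large samples. We have not analyzed penalties chosen by BIC or misspecified first-stage kernels. Linked causal gene-sets are also excluded, since the sum of their marginal scores need not be the log odds.

## APPENDIX A: THEORETICAL JUSTIFICATION

Conditions (C1), (C2) and (2) hold throughout. The positive constants $c$ and $C$ may change from line to line.

### A.1 Convergence of the weights

**Theorem 1.** *Fix the law of $(Y,\mathbf Z^{(\mathcal S)})$, and let the tags vary with $n$. Put $\delta=1$ if there are no tags. For either loss, if $\epsilon_n/\delta\ll\lambda\ll\delta$, then the minimizers of (3) satisfy $\|\hat\gamma-\mathbf 1_{\mathcal S}\|_1=O_p(\lambda/\delta)$.*

**Proof.** We use a dual certificate, in the manner of Grasmair et al. (2011). Define a bounded function $\zeta$ of $\mathbf Z^{(\mathcal S)}$ by
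$$\zeta(\mathbf z)P(\mathbf Z^{(\mathcal S)}=\mathbf z)=\sum_{m\in\mathcal S}\frac{P_{1m}(\mathbf z_m)-P_{0m}(\mathbf z_m)}{J_m}\prod_{k\in\mathcal S\setminus\{m\}}P_{0k}(\mathbf z_k).$$
Then $E\zeta=0$ and $E\zeta X_m=1$ for $m\in\mathcal S$. By (C2), each tag has $E\zeta X_j=J_j/J_{m(j)}\in[0,1-\delta]$.

The intercept absorbs the $c_m$, so take them to be zero. Let $\theta^*=(\mathrm{logit}\,\pi,\mathbf 1_{\mathcal S})$, and consider $\theta^*+\Delta$ with $\|\Delta\|_1\le1$. Put
$$f_i=\Delta_0+\sum_m\Delta_m\hat H_{im},\qquad t=\Big(n^{-1}\sum_if_i^2\Big)^{1/2},\qquad q=\sum_{j\notin\mathcal S}|\Delta_j|.$$
All scores are uniformly bounded by (1), and the Gram matrix of the intercept and causal scores has a nonsingular limit. Hence $\|\Delta\|_1\le C(t+q)$ with probability tending to one. Hoeffding's inequality, a union bound and (2) give
$$n^{-1}\sum_i\zeta_if_i=\sum_m\Delta_mE\zeta X_m+O_p(\epsilon_n)\|\Delta\|_1 .$$
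The left side is at most $Ct$ in absolute value. Therefore
$$\|\gamma\|_1-s\ge\sum_{m\in\mathcal S}\Delta_m+q\ge\delta q-Ct-O_p(\epsilon_n)(t+q).$$

Since $E\{\ell'(Y,x)\mid\mathbf Z^{(\mathcal S)},\mathbf Z^{(j)}\}=0$, the same tools show that the gradient of the empirical loss at $\theta^*$ is $O_p(\epsilon_n)$ in maximum norm. Also, $\ell''$ is bounded below on bounded sets. With probability tending to one, the objective at $\theta^*+\Delta$ thus exceeds that at $\theta^*$ by at least
$$ct^2-C\lambda t+\lambda\delta q/2.$$
If this is nonpositive, then $t\le C\lambda$ and $q\le C\lambda/\delta$, so $\|\Delta\|_1\le C\lambda/\delta<1$. Convexity excludes minimizers outside the unit ball. ∎

The next lemma is the standard primal-dual argument (Wainwright 2009; Ravikumar et al. 2010), applied to estimated scores.

**Lemma 1.** *Fix the distribution and let $\epsilon_n\ll\lambda\ll1$. If all $|\iota_j|<1$, then selection is consistent. If some $|\iota_j|>1$, then with probability tending to one every minimizer of (3) selects a tag.*

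**Proof.** Let $\theta^*+\Delta$ minimize (3) with all tag weights held at zero. The preceding proof gives $\Delta=O_p(\lambda)$, so the causal weights are positive. Put $f=\Delta_0+\sum_{m\in\mathcal S}\Delta_mX_m$ and $\kappa_0=E\ell''(Y,x)$.

By Taylor expansion, the derivative of the empirical loss in $\gamma_m$ is $\kappa_0E_W(fX_m)+o_p(\lambda)$, and that in $b$ is $\kappa_0E_Wf+o_p(\lambda)$. Stationarity gives $\kappa_0f=-\lambda v+o_p(\lambda)$. The derivative in a tag weight is therefore $-\lambda\iota_j+o_p(\lambda)$.

If some $|\iota_j|>1$, the optimality conditions of the full problem fail. If all $|\iota_j|<1$, they hold strictly. By strict convexity of $\ell$, all minimizers share their fitted values and hence these derivatives, so all have zero tag weights. ∎

### A.2 An identity for tags

Define $R$ by $dR\propto g'(x)^{1/2}dP$. Under $R$, the law of $\mathbf Z^{(\mathcal S)}$ is proportional to $\prod_{m\in\mathcal S}(P_{0m}P_{1m})^{1/2}$, so the causal gene-sets are independent. Also $dW\propto\omega(x)\,dR$, where
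$$\omega(t)=\mathrm{sech}(t/2)\ \text{ for the logistic loss},\qquad\omega\equiv1\ \text{ for the exponential loss}.$$
Neither reweighting changes the law of a tag given $\mathbf Z^{(\mathcal S)}$.

Fix a tag $j$. Write $X=X_{m(j)}$, $X'=X_j$, $d=X-X'$ and $\nu=\mathrm{Var}_WX$. By (1), $X'$ lies in $I=[\min X,\max X]$. Let $\psi$ be any function on $I$ with $\psi(X)=E_W(v\mid\mathbf Z^{(m(j))})$. Then $E_W\psi(X)=0$ and $E_W\{\psi(X)X\}=1$. Put
$$G(t)=E_R\,\omega(x-X+t),\qquad r=\frac{\sinh(d/2)}{d/2}\,\frac{G(X')}{G(X)},$$
with $r=1$ when $d=0$.

**Lemma 2.** *We have*
$$1-\iota_j=E_W\{d\,\psi(X)\}=E_W\big[d\{\psi(X)-r\psi(X')\}\big].\tag{A.1}$$
*If $0<r_-\le r\le r_+$, then $E_Wd^2\le K\nu$, where $K=(r_-+r_+)^2/(4r_-r_+)$.*

**Proof.** The first equality follows from (C2). Under $R$, the joint law of the parent and the tag is their law among controls, reweighted by $e^{X/2}$. Thus (1) says that $E_R\{\sinh(d/2)\mid\mathbf Z^{(j)}\}=0$. Passing to $W$ reweights this law by $G(X)$, so
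$$E_W(d\,r\mid\mathbf Z^{(j)})=0.$$
Multiplying by $\psi(X')$ gives the second equality. This use of a multiplier is familiar from duality in information design (Kolotilin 2018).

Conditionally on $\mathbf Z^{(j)}$, we have $(Ed)(Er)=-\mathrm{Cov}(d,r)$. By Cauchy–Schwarz, $Ed^2\le\mathrm{Var}(X)\,Er^2/(Er)^2$. Finally,
$$Er^2\le(r_-+r_+)Er-r_-r_+\le K(Er)^2.$$
Averaging over $\mathbf Z^{(j)}$ completes the proof. ∎

If $s=1$ or the loss is exponential, we may take $\psi(t)=(t-E_WX)/\nu$. With $u=X-E_WX$ and $u'=X'-E_WX$, Lemma 2 then gives
$$\nu(1-\iota_j)=E_WD,\qquad D=d^2+du'(1-r)=rd^2+du(1-r).\tag{A.2}$$
It also gives $1-\iota_j\le\sqrt K$, by Cauchy–Schwarz. Consequently,
$$|\iota_j|<1\quad\text{if } r_+/r_-\le9\text{ and }D>0\text{ whenever }d\ne0.\tag{A.3}$$

### A.3 The threshold for one causal gene-set

**Theorem 2.** *Let $s=1$ and $0<p_-<p_+<1$, and use the logistic loss. If (4) holds, then every imperfect tag in every model with risks in $[p_-,p_+]$ has $|\iota_j|<1$. Otherwise some such model has a tag with $\iota_j>1$. In particular, $B_1^{\log}=2$.*

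**Proof.** Let $\kappa$ be the maximum in (4), and put $x'=x-d$. Since
$$g(x)-g(x')=2\sinh(d/2)\{g'(x)g'(x')\}^{1/2},$$
we have
$$r=\frac{g(x)-g(x')}{d\,g'(x)}=\int_0^1\frac{g'(x-td)}{g'(x)}\,dt.$$
On the relevant interval, $|(\log g')'|=|1-2g|\le\kappa$. For $d\neq0$ and $z=\kappa|d|$, it follows that
$$(1-e^{-z})/z\le r\le(e^z-1)/z.$$
Hence $1-r<z/2$ and $1-1/r<z/2$.

Under (4), $|u|$, $|u'|$ and $|d|$ are at most $2/\kappa$. The first expression for $D$ in (A.2) is then positive when $r\le1$, and the second is positive when $r>1$. Since $z\le2$, we may take $r_+/r_-=e^2<9$. Now apply (A.3).

For the converse, take three genotypes with log odds $x_0<x_1<x_2$. Choose their frequencies so that their $W$-probabilities are $1-\eta$, $\eta(1-\vartheta)$ and $\eta\vartheta$. Let the tag merge the last two.

As $\vartheta\to0$, the merged log odds is $x_1+O(\vartheta)$. Thus $D=0$ at $x_0$ and $D=O(\vartheta^2)$ at $x_1$, and $E_WD/(\eta\vartheta)$ tends to the limiting value of $D$ at $x_2$. Now let $\eta\to0$. By (A.2), we obtain $\iota_j>1$ provided that
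$$(x_2-x_0)(1-1/r)>d,\qquad d=x_2-x_1,\tag{A.4}$$
where $r$ is evaluated at $(x,x')=(x_2,x_1)$.

After exchanging the class labels if necessary, $\kappa=2p_+-1$. Take $x_0=\mathrm{logit}\,p_-$ and $x_2=\mathrm{logit}\,p_+$. Then $1-1/r=\kappa d/2+O(d^2)$, so (A.4) holds for small $d$ whenever (4) fails. ∎

### A.4 The threshold for the exponential loss

**Theorem 3.** *Use the exponential loss, with any $s$. An imperfect tag whose parent has effect size at most $B^*$ has $|\iota_j|<1$. For each $B>B^*$, some parent of effect size $B$ has a tag with $\iota_j>1$.*

**Proof.** Here $r=\sinh(d/2)/(d/2)\ge1$, and (7) gives $1-1/r\le|d|/B^*$. Since $E_WX$ is interior to $I$, we have $|u|<B^*$. Hence, for $d\neq0$,
$$D/r\ge d^2(1-|u|/B^*)>0.$$
Taking $d=5$ in (7) shows that $B^*<8.6$, so $1\le r\le\sinh(4.3)/4.3<9$. Now apply (A.3).

The maximizer $d^*$ in (7) satisfies $1/B^*<1/d^*$, so $d^*<B$. The construction leading to (A.4) applies equally to this loss. With $x_2-x_1=d^*$ and $x_2-x_0=B$, condition (A.4) reads $B>B^*$. Adding other causal gene-sets does not change the index. ∎

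### A.5 Weak causal gene-sets

From now on the loss is logistic, $\mathcal S=\{1,\dots,s\}$, and the tag's parent is gene-set 1. Put
$$U_k=X_k-E_RX_k,\qquad\sigma_k^2=E_RU_k^2,\qquad T_k=U_k/\sigma_k^2,\qquad\phi=-\omega'/\omega=g-\tfrac12.$$
We use the zero bias identity of Goldstein and Reinert (1997). The variable $U_k^*$ with density $E_R\{T_k1(U_k>t)\}$ lies in $[\min U_k,\max U_k]$ and satisfies
$$E_R\{T_k\chi(U_k)\}=E\chi'(U_k^*)\quad\text{for smooth }\chi.\tag{A.5}$$

**Proposition 1.** *Fix $s$, $\pi$, gene-set 1 and its tag. If the effect sizes of gene-sets $2,\dots,s$ tend to zero, then (5) holds.*

**Proof.** By (A.5), for $k\ge2$ and any fixed function $f$ of gene-set 1 and its tag,
$$\mathrm{Cov}_W(T_k,f)\to-\mathrm{Cov}(p,f).$$
The same identity shows that $\mathrm{Cov}_W(T_k,T_l)$ is bounded for $k\ne l$. Also $\mathrm{Cov}_W(T_k,U_k)\to1$ for $k\geq2$.

Write $v=y_0+c_1X_1+\sum_{k\ge2}y_kT_k$. The equations $\mathrm{Cov}_W(v,X_k)=1$ converge to the nonsingular triangular system
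$$y_k=1\quad(k\ge2),\qquad c_1\mathrm{Var}X_1-\mathrm{Cov}(p,X_1)\sum_{k\ge2}y_k=1.$$
Substituting its solution into $\iota_j=\mathrm{Cov}_W(v,X_j)$ gives (5). ∎

### A.6 The cube root law

Let $L=\max|g''|=1/(6\sqrt3)$. The following lemma will show that a background of vanishing total variance is the worst case. Its proof is a one-dimensional version of a Stein factor bound (Mackey and Gorham 2016).

**Lemma 3.** *Let $\xi$ have density proportional to $\omega(z)e^{-(z-a)^2/(2\sigma^2)}$, with mean $\mu$. Then $|E(\xi-\mu)^3|\le L\sigma^4\,\mathrm{Var}\,\xi$.*

**Proof.** Write the density as $e^{-Q}$. Then $\sigma^{-2}\le Q''\le\sigma^{-2}+1/4$ and $|Q'''|\le L$. The positive function
$$\tau(z)=\int_0^\infty(z+t-\mu)e^{Q(z)-Q(z+t)}dt$$
satisfies $\tau'=Q'\tau-(z-\mu)$. Hence
$$\tau''=Q'\tau'+Q''\tau-1,\qquad\tau'''=Q'\tau''+2Q''\tau'+Q'''\tau.$$
Since $Q'(z)\sim z/\sigma^2$, the integral and its derivative give $\tau\to\sigma^2$ and $\tau'\to0$ as $z\to\infty$. Reflection gives the same limits at $-\infty$.

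At an interior maximum of $\tau$, the first identity gives $Q''\tau\le1$. Thus $\tau\le\sigma^2$ everywhere. At a positive maximum or negative minimum of $\tau'$, the second gives $2Q''|\tau'|\le L\tau$. Thus $|\tau'|\le L\sigma^4/2$ everywhere. Integration by parts yields $E\tau=\mathrm{Var}\,\xi$ and
$$E(\xi-\mu)^3=2E\{(\xi-\mu)\tau\}=2E(\tau\tau'),$$
which proves the bound. ∎

**Theorem 4.** *As $s\to\infty$, $s(B_s^{\log})^3\to8/L=48\sqrt3$.*

**Proof.** Fix $\beta>0$ and put $B=(\beta/s)^{1/3}$. Consider any sequence of models with $s\to\infty$ and all causal effect sizes at most $B$. We first show that $\sup_I|\psi''|\le\{L+o(1)\}s$, and then apply Lemma 2. All error terms are uniform over the gene-set indices.

Write
$$x=a+\sum_kU_k,\qquad\sigma^2=\sum_k\sigma_k^2,\qquad\bar x=E_Wx,\qquad V=\mathrm{Var}_Wx,\qquad\eta=\frac B{1+\sigma}.$$
Since $\sigma^2\le sB^2$, we have $B(1+\sigma)\to0$. Consequently $B^2=o(\eta)$ and $\eta(1+\sigma^2)\to0$. Define
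$$F(t)=\frac{E_R\,\omega(x+t)}{E_R\,\omega(x)},\qquad m_i=F^{(i)}(0),\qquad\Lambda=\log F,\qquad\Lambda_i=\Lambda^{(i)}(0).$$
Let $\mathcal Df=(f\omega)'/\omega=f'-\phi f$. Inside expectations, functions are evaluated at $x$. Thus $m_i=E_W\mathcal D^i1$.

*Step 1: covariance expansions.* We consider functions
$$f(z)=p_0(\phi(z))+(z-\bar x)p_1(\phi(z)),$$
where $p_0$ and $p_1$ are polynomials with bounded degrees and coefficients. This class is closed under $\mathcal D$, because $\phi'=1/4-\phi^2$. Set $N_f=1$ if $p_1=0$, and $N_f=1+\sqrt V$ otherwise. Since $\log\omega$ is Lipschitz, for each fixed $i$,
$$E_R\sup_{|t|\le4B}|(f\omega)^{(i)}(x+t)|\le CN_f\,E_R\,\omega(x).$$

Form $x^*$ from $x$ by replacing at most two of the $U_k$ with independent variables, possibly constants, that are bounded by $B$ and have total mean $\mu$. Taylor expansion at the sum of the untouched terms, applied to both $x$ and $x^*$, gives
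$$\frac{E(f\omega)(x^*)}{E_R\,\omega(x)}=E_Wf+\mu E_W\mathcal Df+O(B^2N_f).\tag{A.6}$$
With $\mu_k=EU_k^*$, equations (A.5) and (A.6) imply
$$E_W(T_kf)=E_W\mathcal Df+\mu_kE_W\mathcal D^2f+O(B^2N_f).$$
Put
$$\alpha(f)=E_W(\mathcal D-m_1)f=E_Wf'-\mathrm{Cov}_W(\phi,f).$$
Applying the last expansion to $f-E_Wf$, we obtain
$$\mathrm{Cov}_W(T_k,f)=\alpha(f)+\mu_k\{\alpha(\mathcal Df)-\alpha(\mathcal D1)E_Wf+m_1\alpha(f)\}+O(B^2N_f).\tag{A.7}$$
Multiplying by $\sigma_k^2$ and summing gives the crude estimate
$$\mathrm{Cov}_W(x,f)=\sigma^2\{\alpha(f)+O(BN_f)\}.$$

For $f(z)=z-\bar x$, write $A=\alpha(f)=1-\mathrm{Cov}_W(\phi,x)$. Since $0\le\phi'\le1/4$,
$$1-V/4\le A\le1.$$
The crude estimate now gives $V\le\sigma^2\{1+CB(1+\sqrt V)\}$, so $V=O(\sigma^2)$. By Cauchy–Schwarz, it then gives $|\alpha(f)|\le CN_f(\sigma^{-1}+B)$ for every $f$ in the class. Combined with the trivial bound $|\alpha(f)|\le CN_f$, this shows that
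$$\alpha(f)=O\{N_f/(1+\sigma)\}.\tag{A.8}$$
Substituting into (A.7) improves the estimates to
$$\mathrm{Cov}_W(T_k,f)=\alpha(f)+O(\eta N_f),\qquad\mathrm{Cov}_W(x,f)=\sigma^2\alpha(f)+o(N_f).\tag{A.9}$$

Since $m_{i+1}-m_1m_i=\alpha(\mathcal D^i1)$, (A.8) gives $m_i=m_1^i+O\{1/(1+\sigma)\}$. Hence $\Lambda_2$, $\Lambda_3$ and $\Lambda_4$ are $O\{1/(1+\sigma)\}$. For $k\ne l$, two applications of (A.5), followed by (A.6), give
$$\mathrm{Cov}_W(T_k,T_l)=\Lambda_2+(\mu_k+\mu_l)(m_3-m_1m_2)+O(B^2)=\Lambda_2+O(\eta).\tag{A.10}$$

For $k\ge2$ and $|t|\le B$, define
$$q_k(t)=\frac{E_R\{T_k\,\omega(x-U_1+t)\}}{E_R\,\omega(x-U_1+t)},$$
so that $q_k(U_1)=E_W(T_k\mid\mathbf Z^{(1)})$. Divide numerator and denominator by $E_R\,\omega(x)$. By (A.5) and (A.6), they then equal $F'+\mu_kF''$ and $F$ up to $O(B^2)$, and the same holds for their first two derivatives. Since $(F'+\mu_kF'')/F=\Lambda'+\mu_k(\Lambda''+\Lambda'^2)$,
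$$q_k''(t)=\Lambda_3+t\Lambda_4+\mu_k(\Lambda_4+2\Lambda_2^2+2\Lambda_1\Lambda_3)+O(B^2)=\Lambda_3+O(\eta).\tag{A.11}$$

*Step 2: the coefficients of $v$.* Apply (A.9) to $\phi$, for which $\alpha(\phi)=-\Lambda_2$, and to $z-\bar x$. This gives
$$A=1+\sigma^2\Lambda_2+o(1),\qquad V=\sigma^2A+o(1+V).$$
Hence $1+V\le A+5V/4=A(1+5\sigma^2/4)+o(1+V)$. For large $s$,
$$A\ge\frac{1+V}{2(1+\sigma^2)}.\tag{A.12}$$
In particular, $0<A\le1$, $\sigma^2\Lambda_2=O(1)$ and $\eta(1+\sqrt V)=o(A)$.

Write $v=y_0+\sum_{k\ge1}y_kT_k$, and put $\Gamma=\sum_{k\ge1}y_k$ and $\|y\|_1=\sum_{k\ge1}|y_k|$. The law of $U_k$ under $W$ has density $1+O(B)$ with respect to its law under $R$, so $\mathrm{Cov}_W(T_k,U_k)=1+O(B)$. By (A.10), the equation $\mathrm{Cov}_W(v,U_k)=1$ becomes
$$y_k\{1+O(B)\}=1-\sigma_k^2\Lambda_2\Gamma+O(\sigma_k^2\eta\|y\|_1).\tag{A.13}$$
Summing absolute values gives $\|y\|_1=O(s+|\Gamma|)$. By (A.9),
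$$s=\mathrm{Cov}_W(v,x)=A\Gamma+o(A\|y\|_1).$$
It follows that $\Gamma\sim s/A$ and $\|y\|_1=O(s/A)$. Equation (A.13) then gives $y_1=o(s/A)$.

Shift $X$, $X'$ and $I$ by $-E_RX_1$, and take
$$\psi(t)=y_0+y_1t/\sigma_1^2+\sum_{k\ge2}y_kq_k(t).$$
By (A.11), uniformly on $I$,
$$\psi''(t)/s=\{1+o(1)\}\Lambda_3/A+o(1).\tag{A.14}$$

*Step 3: $\limsup|\Lambda_3|/A\le L$.* It suffices to treat subsequences along which $\sigma$ and $a$ converge in the extended real line.

Suppose first that $\sigma\to\infty$. Let $f_i=(\mathcal D-m_1)^i1$. Then $E_Wf_1=0$, $\alpha(f_2)=\Lambda_3$, and
$$(\mathcal D-m_1)\{(z-\bar x)f_1\}=f_1+(z-\bar x)f_2.$$
By (A.9) and (A.8),
$$\sigma^2\Lambda_3=\mathrm{Cov}_W(x,f_2)+o(1)=\alpha\{(z-\bar x)f_1\}+o(1)=o(1+V).$$
Thus $\Lambda_3/A\to0$ by (A.12).

Suppose next that $\sigma\to\sigma_0<\infty$. Then $A$ is bounded away from zero. Under $R$, $\sum U_k$ converges in law to $N(0,\sigma_0^2)$ by Lindeberg's theorem, and $E_R\exp(\pm\sum U_k)\le e^{C\sigma^2}$. Since $|\omega^{(i)}(a+t)|/\omega(a)\le Ce^{|t|/2}$, we may pass to the limit in each $m_i$. There are three cases.

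- If $a\to\pm\infty$, then $m_i\to(\mp1/2)^i$, so $\Lambda_3\to0$.
- If $a\to a_0\in\mathbb R$ and $\sigma_0=0$, then $A\to1$ and $\Lambda_3\to-g''(a_0)$.
- Otherwise, let $\xi$ be as in Lemma 3 with parameters $(a_0,\sigma_0)$. The limit of $F(t)$ is $e^{-t^2/(2\sigma_0^2)}Ee^{t(\xi-a_0)/\sigma_0^2}$. Hence $\Lambda_3\to E(\xi-E\xi)^3/\sigma_0^6$ and $A=1+\sigma^2\Lambda_2+o(1)\to\mathrm{Var}\,\xi/\sigma_0^2$. Lemma 3 gives the claim.

*Step 4: consistency when $\beta<8/L$.* Let $\Theta=\sup_I|\psi''|$. For $t\in I$, put $\rho_t(z)=\psi(z)-\psi(t)-\psi'(t)(z-t)$. Since $\mathrm{Cov}_W\{\psi(X),X\}=1$,
$$\nu\psi'(t)=1-\mathrm{Cov}_W\{\rho_t(X),X\}.\tag{A.15}$$
The range of $\rho_t$ on $I$ is at most $\int_I\Theta|z-t|\,dz\le\Theta B^2/2$. A standard deviation is at most half the range, so
$$|\nu\psi'(t)-1|\le\Theta B^3/8\le\beta L/8+o(1).$$

Because $\psi(X)$ has mean zero, $\psi$ vanishes somewhere in $I$. Hence $\sup_I|\psi|=O(B/\nu)$. Also $|r-1|\le C|d|$, since $\log G$ is Lipschitz with constant $1/2$. By the mean value theorem,
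$$d\{\psi(X)-r\psi(X')\}=\frac{d^2}{\nu}\{\nu\psi'(t)+O(B)\}\tag{A.16}$$
for some $t$ between $X$ and $X'$. This holds for every fixed $\beta$.

If $\beta L<8$, the factor in braces on the right eventually lies in $[c,2-c]$. Imperfection and Lemma 2 give $0<E_Wd^2\le\{1+o(1)\}\nu$. By (A.1), $0<1-\iota_j<2$ for large $s$. The sequence of models and tags was arbitrary, so Lemma 1 gives $\liminf s(B_s^{\log})^3\ge8/L$.

*Step 5: failure when $\beta>8/L$.* Any finitely supported centered laws $R_k$ for the $U_k$ arise from a model: take $P_{yk}\propto e^{(y-1/2)U_k}R_k$. Any value of $a$ can then be obtained by choosing $\pi$.

Choose $a$ with $g''(a)=-L$, and let gene-sets $2,\dots,s$ be binary with effect size $1/s$. Let $U_1=B(\xi-E_R\xi)$, where $\xi$ takes the values $0,\vartheta,1$ with $R$-probabilities $1/4,1/4,1/2$. The tag merges the first two values.

Here $\sigma\to0$, so (A.14) and Step 3 give $\psi''=\{L+o(1)\}s$ uniformly on $I$. For $t=B(t_0-E_R\xi)$ with $0\le t_0\le\vartheta$, (A.15) becomes
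$$\nu\psi'(t)=1-\tfrac12\beta L\,\mathrm{Cov}_R\{(\xi-t_0)^2,\xi\}+o(1).$$
As $\vartheta\to0$, the covariance tends to $1/4$ uniformly in $t_0$. For a small fixed $\vartheta$ and all large $s$, we therefore have $\nu\psi'(t)\le-c$ between the two merged values. At the third value, $d=0$. Equations (A.16) and (A.1) now give $\iota_j>1$. By Lemma 1, $\limsup s(B_s^{\log})^3\le8/L$. ∎
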